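\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\textnormal{id}}
\newcommand{\vl}{\textnormal{vl}}
\newcommand{\hl}{\textnormal{hl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\interior}{int}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\newtheorem*{LoopLem}{Loop lemma}

\title{Exotic first-order dynamics in second-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

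\begin{document}

\begin{abstract}
A fully actuated second-order system on a closed manifold $Q$ can reproduce any first-order dynamics on $Q$, by globally stabilizing the corresponding section of $TQ$.
We ask which first-order dynamics on \emph{other} manifolds can be globally stabilized in the same state space.
We give a complete answer when $\dim Q\geq 4$, the prescribed vector field has finitely many zeros, and the feedback is required to dissipate energy at high speeds.
Such a vector field on a closed manifold $M$ can be realized on a globally asymptotically stable, normally attracting copy of $M$ if and only if $M$ is simple homotopy equivalent to $Q$.
For example, a second-order system on the round $7$-sphere can have an exotic sphere, carrying any such vector field, as its globally exponentially stable attractor.
If attraction from almost every initial condition is enough, then under the same hypotheses every closed connected $M$ with $\dim M\leq \dim Q$ occurs.
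The proofs use convex integration to turn Lyapunov functions of first-order systems on $TQ$ into Lyapunov functions of second-order systems.
\end{abstract}

\maketitle

\section{Introduction}

Consider a second-order control system $\nabla_{\dot q}\dot q=F(u)$ on a closed connected Riemannian $n$-manifold $Q$.
Suppose it is fully actuated, so that smooth feedback can produce any closed-loop system
\begin{equation}\label{eq:closed-loop}
\nabla_{\dot q}\dot q=G(\dot q)
\end{equation}
with $G\colon TQ\to TQ$ smooth and fiber-preserving \cite[Prop.~1]{Kva26}.
Extending a construction of Koditschek \cite{Kod87}, Kvalheim proved that, for every smooth vector field $X$ on $Q$, the section $X(Q)\subset TQ$ can be made a globally exponentially stable, normally attracting invariant manifold of \eqref{eq:closed-loop} \cite[Thm~1]{Kva26}.
The long-term behavior is then governed by the first-order system $\dot q=X(q)$.

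In that result the first-order dynamics live on $Q$ by assumption.
But any compact, globally attracting invariant manifold in $TQ$ reduces \eqref{eq:closed-loop} to a first-order system, or ``template'' \cite{FK99}, whether or not it is a section.
This suggests a question.
\begin{quote}
Which vector fields $X$, on which closed manifolds $M$, can be globally stabilized within a second-order system on $Q$?
In particular, must $M$ be diffeomorphic to $Q$?
\end{quote}

Our first main result, Theorem~\ref{th:global}, answers this when $n\geq 4$, $X$ has finitely many zeros, and \eqref{eq:closed-loop} is required to be \concept{dissipative}, meaning that kinetic energy strictly decreases at all sufficiently high speeds.
(The Koditschek construction with large gain is dissipative.)
The pair $(M,X)$ occurs as a globally asymptotically stable, normally attracting invariant manifold if and only if $M$ is simple homotopy equivalent to $Q$.
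In that case one also obtains exponential stability and the other guarantees of \cite[Thm~1]{Kva26}.
Thus the answer does not depend on $X$, and $M$ need not be diffeomorphic, or even homeomorphic, to $Q$ (Example~\ref{ex:exotic}).
If $Q$ is simply connected or a torus, the classification also holds without requiring dissipativity or normal attractivity (Remark~\ref{rem:whitehead}).

Our second main result, Theorem~\ref{th:almost-global}, shows that the topological restriction is caused by a null set of initial conditions.
For $n\geq 4$, every vector field with finitely many zeros on every closed connected manifold of dimension at most $n$ can be stabilized almost globally.
This is a dynamical version of Whitney's embedding of $n$-manifolds in $\R^{2n}$.

The difficulty in both results is that feedback cannot alter the equation $\dot q=v$.
This forces the embedding $M\to TQ$ to have the special form $Th\circ X$ for some $h\colon M\to Q$.
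When $\dim M=n$, such maps can have double points that survive small perturbations.
Moreover, a Lyapunov function for a submanifold that is not a section will in general have additional critical points along the fibers of $TQ$.
At those points no force can influence its rate of change.
Proposition~\ref{prop:main} treats both problems at once.

Its proof uses Haefliger's idea of studying embeddings through pairs of points \cite{Hae61}, one corrugation from Gromov's convex integration \cite{Gro86,Spr98}, and a damping term of Jurdjevic--Quinn type \cite{JQ78}.
The purely topological part of Theorem~\ref{th:global}, which identifies $TQ$ with a vector bundle over $M$, is a classical argument (cf.\ \cite{Hae61,Maz61}).
By itself it gives only a \emph{first}-order system on $TQ$.

The closest earlier result is \cite[Thm~1]{Kva26}.
Genericity theorems in the style of Takens \cite{Tak81} embed dynamics using derivatives of observables, but need a state space of dimension greater than $2\dim M$.
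Tao characterized the nonsingular flows that embed in potential wells \cite{Tao17}, with no constraint on the number of degrees of freedom and no attraction.
Global attractors of conformally symplectic flows are surveyed in \cite{Arn26}, and a circle attractor of such a flow that is not a graph appears in \cite{ASZ26}.
We know of no earlier second-order system whose global attractor is a closed manifold not diffeomorphic to the configuration space.

Section~\ref{sec:prelim} fixes terminology.
Sections~\ref{sec:global} and \ref{sec:almost-global} state the two main results and deduce them from Proposition~\ref{prop:main}, which is proved in section~\ref{sec:proof}.
Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Manifolds, maps, and vector fields are smooth unless stated otherwise, and a \concept{closed} manifold is compact without boundary.
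Throughout, $Q$ is a closed connected Riemannian $n$-manifold and $\pi\colon TQ\to Q$ is the projection.
A map $f\colon TQ\to TQ$ is \concept{fiber-preserving} if $\pi\circ f=\pi$.
For $x,y\in T_qQ$, we write $\vl(x,y),\hl(x,y)\in T_x(TQ)$ for the vertical and horizontal lifts of $y$.
We give $TQ$ the Sasaki metric, for which these lifts are isometric and mutually orthogonal.
The geodesic spray is $S(x)=\hl(x,x)$.

The \concept{velocity map} of a vector field $Y$ on $TQ$ is the fiber-preserving map
\[
w=T\pi\circ Y\colon TQ\to TQ.
\]
We call $Y$ a \concept{second-order system} if $w=\id$.
Equivalently, $Y(x)=S(x)+\vl(x,G(x))$ for some $G$, so that $Y$ generates \eqref{eq:closed-loop}.
Such a system is dissipative if $\langle G(x),x\rangle<0$ outside a compact set.
A vector field on $TQ$ is \concept{linearly damped at infinity} if, for some constant $\gamma>0$, it equals $S(x)-\gamma\,\vl(x,x)$ outside a compact set.
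A second-order system with this property is dissipative and complete in both time directions.

\begin{Def}
Let $X$ be a vector field on a closed manifold $M$.
A \concept{realization} of $X$ in a second-order system $Y$ is an embedding $j\colon M\to TQ$ with $Tj\circ X=Y\circ j$.
\end{Def}

Let $V$ be a closed invariant submanifold of a flow $\varphi^t$ on $TQ$.
For $x\in V$, let $\nu_t(x)$ be the norm of the map induced by $T_x\varphi^t$ on normal spaces.
Let $\mu_t^+(x)$ and $\mu_t^-(x)$ be the norm and conorm of $T_x\varphi^t|_{T_xV}$.
Following \cite[Def.~1]{Kva26}, $V$ is a \concept{$k$-normally attracting invariant manifold ($k$-NAIM)} if $\nu_t/(\mu^-_t)^i$ decays exponentially as $t\to\infty$, uniformly on $V$, for $0\leq i\leq k$.
A \concept{NAIM} is a $1$-NAIM.
A NAIM is \concept{$k$-center bunching} if the same decay holds for $(\mu^+_t)^i\nu_t/\mu^-_t$.
Finally, $V$ is \concept{globally exponentially stable} if there are $a,b>0$ with $\operatorname{dist}(\varphi^t(x),V)\leq be^{-at}\operatorname{dist}(x,V)$ for all $x\in TQ$ and $t\geq 0$.

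A homotopy equivalence is \concept{simple} if its Whitehead torsion vanishes.
See \cite{Mil66} for this notion and the $s$-cobordism theorem.

\section{Global stabilizability}\label{sec:global}

\subsection{Lyapunov pairs}

We begin with first-order systems on $TQ$ that already have the desired behavior.

\begin{Def}\label{def:pair}
A \concept{Lyapunov pair} $(L,Y)$ consists of a function $L\colon TQ\to[0,\infty)$ and a vector field $Y$ on $TQ$ with the following properties.
\begin{enumerate}
\item[(L1)] The set $V=L^{-1}(0)$ is a closed submanifold of dimension at most $n$, along which the Hessian of $L$ has kernel $TV$. All other critical points of $L$ are nondegenerate.
\item[(L2)] The zero set $Z$ of $Y$ is finite, and $dL(Y)\leq -c_0|dL|^2$ for some $c_0>0$.
\item[(L3)] $L(x)=|x|^2$ outside a compact set, and $Y$ is linearly damped at infinity.
\end{enumerate}
\end{Def}

The function $dL(Y)$ is maximal at each critical point of $L$, so there $Y$ lies in the kernel of the Hessian.
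Hence $Y$ is tangent to $V$, and the critical set of $L$ is $V\cup Z$.
Compactly supported diffeomorphisms of $TQ$ carry Lyapunov pairs to Lyapunov pairs.

\begin{Prop}\label{prop:main}
Let $n\geq 4$ and let $(L,Y)$ be a Lyapunov pair.
Then there are a vector field $Y'$ on $TQ$ and a compactly supported diffeomorphism $\Psi$ of $TQ$, homotopic to the identity, such that
\begin{enumerate}
\item[(i)] $Y'=Y$ at every critical point of $L$;
\item[(ii)] $dL(Y')\leq \frac12 dL(Y)$ everywhere;
\item[(iii)] $\Psi_*Y'$ is a second-order system, linearly damped at infinity.
\end{enumerate}
\end{Prop}

We will use this through the following consequence.

\begin{Lem}\label{lem:realize}
Let $n\geq 4$, let $V\subset TQ$ be a closed submanifold of dimension at most $n$, and let $X$ be a vector field on $V$ with finitely many zeros.
Let $L$ be a function that equals the squared radius of a tubular neighborhood near $V$ and equals $|x|^2$ outside a compact set.
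Assume that off $V$ it is positive and has only nondegenerate critical points.
Then for every $k\geq 1$ there are $a>0$ and a vector field $Y'$ such that
\[
Y'|_V=X,\qquad dL(Y')\leq -a|dL|^2,
\]
$V$ is a $k$-NAIM and $k$-center bunching for $Y'$, and Proposition~\ref{prop:main}(iii) holds for some compactly supported diffeomorphism $\Psi$ homotopic to the identity.
\end{Lem}

\begin{proof}
Lift $X$ to a vector field $\tilde X$ on the tubular neighborhood using a metric connection on the normal bundle.
Then $dL(\tilde X)=0$ near $V$.
Also $dL(S)=0$ outside a compact set.
Choose cutoff functions $\beta_0,\beta_1$ supported in these two regions and equal to $1$ near $V$ and near infinity, respectively.
For any $a>0$, the vector field
\[
Y=\beta_0\tilde X+\beta_1S-2a\grad L
\]
satisfies $dL(Y)=-2a|dL|^2$, and $(L,Y)$ is a Lyapunov pair.
Let $Y'$ and $\Psi$ be given by Proposition~\ref{prop:main}, and let $\varphi^t$ be the flow of $Y'$.

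On a small sublevel set of $L$ we have $|dL|^2\geq c_1L$ for some $c_1>0$, so $L\circ\varphi^t\leq e^{-ac_1t}L$ there.
Taking Hessians along $V$ gives $\nu_t\leq e^{-ac_1t/2}$, where the normal bundle carries the norm defined by the Hessian.
We also have $e^{-\Lambda t}\leq\mu^-_t\leq\mu^+_t\leq e^{\Lambda t}$ for some $\Lambda\geq 0$ determined by $X$.
Neither $c_1$ nor $\Lambda$ depends on $a$, so it suffices to take $ac_1>2(k+1)\Lambda$.
\end{proof}

\subsection{Results}

\begin{Th}\label{th:global}
Assume $n\geq 4$.
Let $X$ be a vector field with finitely many zeros on a closed connected manifold $M$, and let $h\colon M\to Q$ be continuous.
The following are equivalent.
\begin{enumerate}
\item[(a)] The map $h$ is a simple homotopy equivalence.
\item[(b)] There is a realization $j$ of $X$ in a dissipative second-order system on $Q$ such that $\pi\circ j$ is homotopic to $h$ and $j(M)$ is a globally asymptotically stable NAIM.
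\item[(c)] For every $k\geq 1$ there is a realization as in (b) for which the system is linearly damped at infinity and $j(M)$ is globally exponentially stable, a $k$-NAIM, and $k$-center bunching.
\end{enumerate}
\end{Th}

\begin{Rem}
NAIMs have asymptotic phase \cite[Thm~4.1]{HPS77}.
So in (b) and (c), every closed-loop trajectory converges exponentially to the image under $j$ of a single trajectory of $X$.
\end{Rem}

\begin{Rem}
Generic vector fields have finitely many zeros.
Some hypothesis on the zeros is needed: a realization of $X=0$ takes values in the zero section, so if $\dim M=n$ it exists only when $M$ is diffeomorphic to $Q$.
\end{Rem}

\begin{Rem}\label{rem:whitehead}
Suppose only that $j(M)$ is globally asymptotically stable.
The flow preserves $j(M)$ and carries each compact set into a tubular neighborhood of it.
Hence all relative homotopy groups of $(TQ,j(M))$ vanish, and $\pi\circ j$ is a homotopy equivalence.
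If the Whitehead group of $\pi_1(Q)$ is zero, this equivalence is automatically simple.
In that case, which includes simply connected manifolds and tori \cite{Mil66}, dissipativity and normal attractivity can be omitted from (b).
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Clearly (c) implies (b).

Assume (b), and put $V=j(M)$.
Averaging a fiber metric on the normal bundle over a long time interval of the linearized flow gives a fiber metric that this flow strictly contracts.
So the vector field points strictly into a sufficiently thin closed tubular neighborhood $D_0$ defined by that metric.
By dissipativity it also points strictly into a large disk bundle $D_1=\{|x|\leq R\}$ with $D_0\subset\interior D_1$.
Since $V$ attracts $D_1$ uniformly, every trajectory meeting $D_1\setminus\interior D_0$ crosses each of $\partial D_1$ and $\partial D_0$ exactly once.
Thus $D_1$ is obtained from $D_0$ by attaching a collar.
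Each of the maps
\[
V\hookrightarrow D_0\hookrightarrow D_1\xrightarrow{\ \pi\ }Q
\]
is therefore a simple homotopy equivalence, which proves (a).

Now assume (a).
Then $\dim M=n$.
Let $D_1$ be the unit disk bundle, and regard $h$ as a map into its zero section.
By Haefliger's theorem \cite{Hae61}, a map from a closed connected $n$-manifold to a connected $2n$-manifold, $n\geq 3$, that is surjective on fundamental groups is homotopic to an embedding.
So we may identify $M$ with a submanifold $V\subset\interior D_1$ such that $\pi|_V$ is homotopic to $h$.

Let $D_0\subset\interior D_1$ be a thin closed tubular neighborhood of $V$, and let $E=D_1\setminus\interior D_0$.
Both $V$ and the zero section have codimension $n\geq 3$, so the inclusions of $\partial D_0$, $D_0$, $E$, and $\partial D_1$ in $D_1$ induce isomorphisms of fundamental groups.
The pairs $(E,\partial D_0)$ and $(D_1,D_0)$ then have the same based cellular chain complex over $\Z[\pi_1Q]$.
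By (a), this complex is acyclic with zero torsion.
Hence $\partial D_0\hookrightarrow E$ is a simple homotopy equivalence, and $\partial D_1\hookrightarrow E$ is a homotopy equivalence by duality.
The $s$-cobordism theorem shows that $E$ is diffeomorphic to $\partial D_0\times[0,1]$.

Consequently there is a function $L$ as in Lemma~\ref{lem:realize} with no critical points off $V$.
Take $Y'$ and $\Psi$ from that lemma and put $j=\Psi|_V$, a realization of $X$ in $\Psi_*Y'$.
Now $|dL|^2\geq c_2L$ on all of $TQ$ for some $c_2>0$, so $dL(Y')\leq -ac_2L$.
The function $L\circ\Psi^{-1}$ is bounded above and below by positive multiples of the squared distance to $j(M)$.
This gives global exponential stability and proves (c).
\end{proof}

\begin{Ex}\label{ex:exotic}
In each of the following cases the Whitehead group vanishes.
So every vector field on $M$ with finitely many zeros can be globally exponentially stabilized by any fully actuated system on $Q$.
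\begin{itemize}
\item $Q=S^7$, and $M$ is an exotic $7$-sphere \cite{Mil56}.
\item $Q$ is the $n$-torus with $n\geq 5$, the configuration space of an arm with $n$ revolute joints, and $M$ is a smooth fake torus \cite[sec.~15A]{Wal99}.
\item $Q=\mathbb{CP}^3$, and $M$ is one of the infinitely many smooth manifolds homotopy equivalent to $\mathbb{CP}^3$ that are distinguished from it by the first Pontryagin class \cite{Wal66}.
\end{itemize}
In the last case $M$ is not homeomorphic to $Q$, so the attractor is not the image of any continuous vector field on $Q$.
\end{Ex}

\begin{Ex}\label{ex:lens}
The products $Q=L(7,1)\times S^4$ and $M=L(7,2)\times S^4$ of lens spaces with a sphere are homotopy equivalent.
Their Reidemeister torsions show that they are not simple homotopy equivalent \cite{Mil61,Mil66}.
The implication from (b) to (a) did not use the hypothesis on zeros.
So no dissipative second-order system on $Q$ has a copy of $M$ as a globally asymptotically stable NAIM.
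\end{Ex}

\section{Almost global stabilizability}\label{sec:almost-global}

\begin{Th}\label{th:almost-global}
Assume $n\geq 4$ and fix $k\geq 1$.
Let $X$ be a vector field with finitely many zeros on a closed connected manifold $M$ with $\dim M\leq n$.
Then $X$ has a realization $j$ in a second-order system on $Q$, linearly damped at infinity, such that $j(M)$ is a $k$-NAIM, is $k$-center bunching, and has an open basin of attraction whose complement has measure zero.
\end{Th}

\begin{proof}
By Whitney's theorem \cite{Whi44}, $M$ embeds in $\R^{2n}$, and hence as a submanifold $V$ of the open unit disk bundle of $Q$.
Define $D_0$, $D_1$, and $E$ as in the preceding proof.
Since $E$ is connected and $\partial D_0\neq\varnothing$, the cobordism $E$ has a Morse function without critical points of index zero \cite[Thm~8.1]{Mil65}.
So there is a function $L$ as in Lemma~\ref{lem:realize} with no local minima off $V$.
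Take $Y'$ and $\Psi$ from that lemma and put $j=\Psi|_V$.

Since $L$ is proper and $dL(Y')\leq -a|dL|^2$, each forward trajectory of $Y'$ converges to $V$ or to one of the finitely many other critical points.
At such a point, let $A$ be the linearization of $Y'$ and $B$ the Hessian of $L$.
The same inequality shows that $BA+A^{\top}B$ is negative definite.
By the inertia theorem \cite{OS62}, the equilibrium is hyperbolic, with unstable dimension equal to the index of $B$.
This index is positive, so the stable manifold has measure zero.
\end{proof}

\begin{Rem}
The bound $\dim M\leq n$ cannot be raised in general.
If $n+1$ is a power of $2$, then the $n$-th normal Stiefel--Whitney class of $\mathbb{RP}^{n+1}$ is nonzero.
So $\mathbb{RP}^{n+1}$ does not even immerse in the tangent bundle of the $n$-torus.
\end{Rem}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

Fix $n\geq 4$ and a Lyapunov pair $(L,Y)$ with velocity map $w$.
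We may replace the pair by its image under any compactly supported diffeomorphism homotopic to the identity.

If $w$ were a diffeomorphism, then $w_*Y$ would already be second order.
It will be enough to make $w$ agree with a fiber-preserving diffeomorphism at the fiberwise critical points of $L$, since elsewhere forces can be used to decrease $L$.
We will confine the obstruction to a subset of $Q$ of dimension at most one, and then remove it with a rapidly oscillating diffeomorphism.

\subsection{Chords}

Write $\partial L\colon TQ\to TQ$ for the gradient of $L$ along the fibers, and $\partial f$ for the derivative of a fiber-preserving map $f$ along the fibers.
By (L3), the set $P=\{\partial L=0\}$ is compact, and $w=\id$ outside a compact set.

A \concept{chord} over $q\in Q$ is a triple $c=(x,e,r)$ with $x,e\in T_qQ$, $|e|=1$, and $r\geq 0$.
Its \concept{endpoints} are $x$ and $x+re$, and reversing its orientation gives $(x+re,-e,r)$.
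For fiber-preserving $f$, define
\[
\delta f(c)=\int_0^1\partial f(x+sre)\,e\,ds\in T_qQ.
\]
This equals $(f(x+re)-f(x))/r$ if $r>0$, and $\partial f(x)e$ if $r=0$.

\begin{Def}
A chord $c=(x,e,r)$ is \concept{critical} if $x\in P$ and $\delta(\partial L)(c)=0$.
A fiber-preserving map $f$ is \concept{separating} if $\delta f(c)\neq 0$ for every critical chord $c$.
We say that $f$ \concept{flips} $c$ if $\delta f(c)=-te$ for some $t\geq 0$.
\end{Def}

Thus $f$ is separating exactly when $f|_P$ is injective and $\partial f(x)$ is injective on $\ker\partial^2L(x)$ for each $x\in P$.
If $f$ flips no critical chord, then $(1-t)\,\id+tf$ is separating for every $t\in[0,1]$.

Let $\cC$ be the set of critical chords and $\cB\subset\cC$ the set of those flipped by $w$.
Let $\Gamma\subset Q$ and $J\subset TQ$ be the sets of base points and endpoints of chords in $\cB$.
All four sets are compact.
A subscript denotes the part of a set lying over a given point or subset of $Q$.

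In this section $\dim$ denotes Hausdorff dimension.
We use three standard facts.
\begin{enumerate}
\item[(D1)] $\dim(A\times A)\geq 2\dim A$ and $\dim(A\times\R^d)=\dim A+d$ \cite[Thm~8.10]{Mat95}.
\item[(D2)] Let $\phi(c,p)\in\R^n$ be smooth, with $p$ in an open subset of $\R^d$. If $\phi$ is a submersion in $p$ for each $c\in A$, then the set of $p$ for which $\phi(\cdot,p)$ has a zero in $A$ has dimension at most $d-n+\dim A$.
\item[(D3)] A relatively closed subset of dimension at most $d-2$ in a convex open subset of $\R^d$ has dense and connected complement.
\end{enumerate}
Fact (D2) follows from (D1) and the implicit function theorem.
For (D3), cones over the subset have measure zero, so any two points of the complement are joined in it by a path consisting of two segments.

\subsection{General position}

\begin{Lem}\label{lem:generic}
After applying a compactly supported diffeomorphism close to the identity to $(L,Y)$, we may assume that
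\begin{enumerate}
\item[(i)] $\dim\cC_q\leq n/2$ for every $q\in Q$;
\item[(ii)] $\dim\cC_\Gamma\leq 1$, and hence $\dim\Gamma\leq 1$;
\item[(iii)] for every $q\in\Gamma$, the convex hull of $w(J_q)$ does not contain $0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Consider diffeomorphisms $\Phi$ close to the identity and supported in a disk bundle so large that all endpoints of critical chords remain in its interior.
Put $H=\pi\circ\Phi$.
We describe the critical chords of $(L\circ\Phi^{-1},\Phi_*Y)$ by their preimages under $\Phi$, in local coordinates.

An endpoint is a point $x$ satisfying
\begin{equation}\label{eq:endpoint}
d_xL=\xi\circ T_xH
\end{equation}
for some covector $\xi$.
This covector is unique, and it vanishes exactly when $x\in V\cup Z$.
A chord of positive length is a pair of distinct endpoints $x,x'$ with $H(x)=H(x')$.
A chord of length zero is an endpoint $x$ together with a direction $e$ such that
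\begin{equation}\label{eq:direction}
T_xH(e)=0,\qquad (D^2L-\xi\circ D^2H)(e,\cdot)=0\ \text{ on }\ker T_xH.
\end{equation}
For $x\in V$ the Hessian of $L$ is semidefinite, so \eqref{eq:direction} says that $e\in T_xV\cap\ker T_xH$.

In this description the velocity at $x$ is $w(x)=T_xH(Y(x))$, and its derivative along $e$ is $D^2H(e,Y)+T_xH(DY\,e)$.
If $x\notin V\cup Z$, then $\xi(w(x))=dL(Y)<0$, so $w(x)\neq 0$.
If a chord is flipped, then $w(x')-w(x)$, or the derivative of $w$ along $e$, lies on a line determined by the fiber component of $\Phi$.
These $n-1$ equations are all we will use about flipped chords.

We apply the multijet transversality theorem \cite[Thm~II.4.13]{GG73}, whose proof by Sard's theorem allows directions as auxiliary unknowns.
For generic $\Phi$, each of the finitely many systems of independent equations below then defines a manifold of the expected dimension, empty if that dimension is negative.
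Since $Z$ is finite and (L1) holds, we may also assume that $H|_Z$ is injective and that \eqref{eq:direction} has no solutions at points of $Z$.

\emph{Counting chords.}
Consider one or two critical chords over a common base point.
They have $l\leq 4$ distinct endpoints and at most two directions.
Sort these configurations into finitely many types, according to which endpoints coincide, which lie in $Z$ or in $V\setminus Z$, and whether two directions at the same endpoint agree up to sign.
Directions agreeing up to sign are counted once.

An endpoint in $Z$ contributes $0$ to the dimension, and one in $V\setminus Z$ contributes at most $n$.
Any other endpoint contributes $n$, since there \eqref{eq:endpoint} amounts to $n$ independent equations.
Equality of the base points imposes $n(l-1)$ equations.
Each direction adds at most $n-1$ parameters and at least $n-1$ independent equations.
Indeed, on $V$ it ranges in $T_xV$ subject to the $n$ equations $T_xH(e)=0$.
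Off $V\cup Z$ it ranges in $\ker T_xH$, subject to $n$ equations on $\xi\circ D^2H$ for a first direction and $n-1$ further equations for a second.
So each type has dimension at most $n$.
In particular $\dim(\cC_q\times\cC_q)\leq n$, and (D1) gives (i).

\emph{Varying velocities.}
The following changes to the jet of $H$ at a single endpoint $x$ preserve all the equations just counted.
\begin{enumerate}
\item[(V1)] If $w(x)\neq 0$, then $w(x)$ can be varied freely, by composing the jet with a linear change of coordinates centered at $H(x)$. It can also be varied freely if $x\in V\setminus Z$ carries no direction, since then $T_xH$ is unconstrained.
\item[(V2)] If $x\notin Z$, then the derivatives of $w$ along independent directions at $x$ can be varied freely, with the $1$-jet fixed, by changing $D^2H(\cdot,Y)$. This is because $Y(x)\neq 0$, and \eqref{eq:direction} involves $D^2H$ only when $x\notin V$, in which case $Y(x)\notin\ker T_xH$.
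\end{enumerate}

\emph{One flipped chord.}
We claim that $0$ is not in the convex hull of the velocities at the endpoints of a flipped critical chord.
There are three cases.

A critical chord with an endpoint in $Z$ has positive length, and its other endpoint is not in $Z$.
Such chords have expected dimension at most $0$.
Flipping imposes $n-1$ more equations by (V1), so none of them is flipped.

For any other flipped chord of positive length, failure of the claim would put both $w(x)$ and $w(x')$ on the prescribed line.
By (V1) this imposes $2(n-1)>n$ equations, so it does not occur.

For a flipped chord of length zero, failure of the claim means that $x\in V\setminus Z$ and that both $e$ and $Y(x)$ lie in $T_xV\cap\ker T_xH$.
The expected dimension is at most $n+(n-1)-2n$ if these vectors are independent, and at most $n-n$ otherwise.
Flipping imposes $n-1$ more equations by (V2).
This proves the claim.

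\emph{Two chords.}
By the claim, $w\neq 0$ at the endpoints of flipped chords, so (V1) and (V2) apply there.
Requiring the first of two chords to be flipped therefore lowers the dimension to at most $n-(n-1)=1$.
This gives (ii).

If the two chords differ by more than orientation, their flipping equations are jointly independent.
For two chords of positive length, use (V1) at an endpoint of each that is not shared.
For a chord of length zero, use (V2), which leaves the equations of the other chord unchanged.
Since $2(n-1)>n$, there is only one flipped critical chord over each point of $\Gamma$, up to orientation.
Now (iii) follows from the claim.
\end{proof}

From now on we assume (i)--(iii).
The next lemma provides the phase of our oscillation.

\begin{Lem}\label{lem:phase}
There are an open neighborhood $N$ of $\Gamma$ and a map $\tau\colon N\to\R/\Z$ such that $d\tau(w(x))>0$ for all $x\in J$.
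\end{Lem}

\begin{proof}
By Lemma~\ref{lem:generic}(iii), compactness of $J$, and a partition of unity, there is a $1$-form $\alpha$ on $Q$ with $\alpha(w)>0$ on $J$.
Write it as a finite sum $\sum_i a_i\,db_i$ and put $z_i=a_i+\sqrt{-1}\,b_i$.
Then
\[
\alpha=\tfrac12\sum_i\big(d(a_ib_i)+\operatorname{Im}(\bar z_i\,dz_i)\big).
\]
The Hartogs--Rosenthal theorem \cite{HR31} says that a continuous function on a compact subset of $\mathbb{C}$ of area zero is a uniform limit of rational functions with poles off that set.
It applies to $z_i(\Gamma)$, since $\dim\Gamma\leq 1$.
Replace each $\bar z_i$ by a sufficiently good rational approximation $r_i(z_i)$.
The resulting form is closed near $\Gamma$ and is still positive on $w(J)$.

Restrict it to a neighborhood of $\Gamma$ that is a compact manifold with boundary, and let $N$ be the interior.
Adding a small closed form makes all periods rational.
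A positive integer multiple then has integer periods, and so equals $d\tau$ for some $\tau\colon N\to\R/\Z$.
\end{proof}

Fix a function $\chi\colon TQ\to[0,1]$ that equals $1$ near $J$ and has compact support in
\[
O=\{x\in\pi^{-1}(N)\colon d\tau(w(x))>0\}.
\]
Note that $d\chi=0$ wherever $\chi\in\{0,1\}$.
Fix also a finite-dimensional vector space $\cA$ of fiber-preserving, fiberwise affine maps $TQ\to TQ$ whose restrictions to each fiber give all affine self-maps of that fiber.

We first remove the flipped chords by altering $w$, without yet asking that the alteration come from a diffeomorphism.

\begin{Lem}\label{lem:formal}
There is a fiber-preserving map $b$, with $d\tau(b)\geq 0$ on $\supp\chi$, such that $g=w+\chi b$ flips no critical chord.
\end{Lem}

\begin{proof}
Choose $R>0$ with $|\delta w|<R$ on $\cC$.
Since $d\tau\neq 0$ on $\pi(O)$, there is a vector field $v_0$ on $Q$ with $d\tau(Rx+v_0(q))>0$ for all $x\in\supp\chi$, where $q=\pi(x)$.
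For $\ell,\ell'\in\cA$, define
\[
b_1(x)=Rx+v_0(q)+\ell(0_q)+(1-\chi(x))\,\ell'(x).
\]
We take $\ell,\ell'$ small enough that $d\tau(b_1)>0$ on $\supp\chi$.
Chords $c=(x,e,r)$ are of three kinds.
\begin{enumerate}
\item If $\chi=1$ at both endpoints, then $\delta(\chi b_1)(c)=Re$.
\item If $\chi=0$ at both endpoints, then $\delta(\chi b_1)(c)=0$.
\item Otherwise $(\ell,\ell')\mapsto\delta(\chi b_1)(c)$ is an affine surjection onto $T_qQ$. To see this, vary $\ell'$ if $0<\chi<1$ at some endpoint, and vary $\ell$ if not.
\end{enumerate}
The set $\cC_\Gamma\times(0,1]\times\R$ has dimension at most $3<n$.
By (D2) we can therefore fix $\ell,\ell'$ so that
\[
\delta w(c)+\lambda\,\delta(\chi b_1)(c)+te\neq 0
\]
for all $c\in\cC_\Gamma$ of the third kind, $\lambda\in(0,1]$, and $t\in\R$.

Let $\cN\subset\cC$ be the set of critical chords with both endpoints in the interior of $\chi^{-1}(1)$.
It is open in $\cC$ and contains $\cB$.
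We claim that no map $w+\lambda\chi b_1$ with $\lambda\in[0,1]$ flips a chord in $\cC_\Gamma\setminus\cN$.
For chords of the third kind and $\lambda>0$, this has just been arranged.
In the remaining cases, a chord flipped by $w+\lambda\chi b_1$ is also flipped by $w$, and so lies in $\cB\subset\cN$.
By compactness, the claim remains true with $\Gamma$ replaced by some open neighborhood $N'$ of $\Gamma$.

Now choose $\lambda\colon Q\to[0,1]$ supported in $N'$ and equal to $1$ on $\Gamma$, and put $b=(\lambda\circ\pi)\,b_1$.
Then $g$ flips no chord in $\cC_{N'}\setminus\cN$.
It flips no critical chord over $Q\setminus N'$, where $g=w$.
On $\cN$ we have $\delta g=\delta w+\lambda Re$.
If $g$ flipped a chord in $\cN$, then so would $w$.
But then $\lambda=1$ at its base point, and $\langle\delta g,e\rangle\geq R-|\delta w|>0$, a contradiction.
\end{proof}

\subsection{Corrugation}

We need the following form of the fundamental lemma of convex integration \cite[sec.~2.4.1]{Gro86}, \cite[ch.~2]{Spr98}.

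\begin{LoopLem}
Let $\cR\subset Q\times\R^d$ be open and let $p_0\in\R^d$.
Assume that each slice $\cR_q$ is connected, contains $p_0$, and has $0$ in the interior of its convex hull.
Then there is a smooth map $p\colon Q\times[0,1]\times\R/\Z\to\R^d$ such that
\[
p(q,t,\theta)\in\cR_q,\qquad p(q,0,\theta)=p_0,\qquad \int_0^1p(q,1,\theta)\,d\theta=0.
\]
\end{LoopLem}

\begin{Lem}\label{lem:corrugate}
After applying a further compactly supported diffeomorphism homotopic to the identity to $(L,Y)$, there is a smooth path of separating maps $f_t$ from $f_0=\id$ to $f_1=w$, all equal to the identity outside one compact set.
\end{Lem}

\begin{proof}
\emph{Choosing loops.}
For a fiber-preserving map $\zeta$ that vanishes off $\supp\chi$ and satisfies $1+d\tau(\zeta)>0$, put
\begin{equation}\label{eq:W}
W[\zeta]=w-\frac{d\tau(w)}{1+d\tau(\zeta)}\,\zeta,
\end{equation}
with $W[\zeta]=w$ off $\supp\chi$.
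For fixed $x\in O$, the correspondence $\zeta(x)\mapsto W[\zeta](x)$ is a diffeomorphism from the half-space $\{d\tau>-1\}$ onto the half-space $\{d\tau>0\}$.
Its inverse is $y\mapsto(w(x)-y)/d\tau(y)$.
In particular, the map $g$ of Lemma~\ref{lem:formal} equals $W[\zeta^0]$, where $\zeta^0=-\chi b/d\tau(g)$.

For $p=(s,\ell)\in\R\times\cA$, put $\zeta_p=s\zeta^0+\chi\ell$.
Let $\cK_q$ be the set of $p$ such that $1+d\tau(\zeta_p)>0$ on $T_qQ\cap\supp\chi$.
It is convex and open, and it contains $0$ and $p_0=(1,0)$.
Define
\[
\cR_q=\{p\in\cK_q\colon \delta W[\zeta_p](c)\neq 0\text{ for all }c\in\cC_q\}.
\]
These sets contain $p_0$.
They are the slices of an open set, because $\cC$ and $\supp\chi$ are compact.

Let $c\in\cC_q$.
If $\chi=0$ at both endpoints, then $\delta W[\zeta_p](c)=\delta g(c)\neq 0$ for all $p\in\cK_q$.
Otherwise $\chi(x)>0$ at some endpoint $x$, and $p\mapsto\delta W[\zeta_p](c)$ is a submersion.
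Indeed, if $c$ has positive length, we can vary $\ell(x)$ while fixing $\ell$ at the other endpoint.
If $c$ has length zero, we can vary the linear part of $\ell$ while fixing $\ell(x)$.

By (D2) and Lemma~\ref{lem:generic}(i), the set $\cK_q\setminus\cR_q$ has codimension at least $n/2\geq 2$.
By (D3), $\cR_q$ is connected and dense in $\cK_q$, so $0$ is in the interior of its convex hull.
Take $p(q,t,\theta)$ from the loop lemma and define
\[
\zeta_{t,\theta}(x)=\zeta_{p(\pi(x),t,\theta)}(x),\qquad
\eta(x,\theta)=\int_0^\theta\zeta_{1,\sigma}(x)\,d\sigma.
\]
Since $p\mapsto\zeta_p$ is linear, $\eta$ is $1$-periodic in $\theta$.

\emph{The diffeomorphism.}
Write $\tau$ also for $\tau\circ\pi$.
For a positive integer $m$, let $\Theta_m(x)$ be the parallel translate of $x$, for unit time, along the geodesic with initial velocity $m^{-1}\eta(x,m\tau(x))$.
Off $\supp\chi$, let $\Theta_m$ be the identity.
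This map is smooth and homotopic to the identity.
In bundle coordinates,
\[
\Theta_m(x)=x+m^{-1}\,\Xi(x,m\tau(x),m^{-1}),
\]
where $\Xi$ is smooth and $\Xi(x,\theta,0)=\hl(x,\eta(x,\theta))$.
Therefore
\begin{equation}\label{eq:DTheta}
D\Theta_m(x)=I+\hl\big(x,\zeta_{1,m\tau(x)}(x)\big)\otimes d\tau+O(1/m).
\end{equation}
Here and below, $O(1/m)$ is a uniform bound that also holds for each derivative along the fibers.
This is valid because the phase $m\tau$ is constant on fibers.

The determinant of \eqref{eq:DTheta} is $1+d\tau(\zeta_{1,m\tau})+O(1/m)$, which is positive for large $m$.
Then $\Theta_m$ is a proper local diffeomorphism, and hence a covering map.
Points far from the zero section have only one preimage, so $\Theta_m$ is a diffeomorphism.

Consider the Lyapunov pair $L_m=L\circ\Theta_m$, $Y_m=(D\Theta_m)^{-1}(Y\circ\Theta_m)$, with velocity map $w_m$.
Using $(I+y\otimes\alpha)^{-1}=I-y\otimes\alpha/(1+\alpha(y))$ in \eqref{eq:DTheta} and comparing with \eqref{eq:W}, we obtain
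\begin{equation}\label{eq:approx}
L_m=L+O(1/m),\qquad w_m=W[\zeta_{1,m\tau}]+O(1/m).
\end{equation}

\emph{The path.}
The maps $(1-t)\,\id+tg$ and $W[\zeta_{t,\theta}]$, for $t\in[0,1]$ and $\theta\in\R/\Z$, form a compact family of maps that are separating for $L$.
So there are $\varepsilon>0$ and a compact neighborhood of $\cC$ in the space of all chords on which every member $f$ of this family satisfies $|\delta f|\geq\varepsilon$.
Since $\delta f$ is computed within a single fiber, this bound survives the substitution $\theta=m\tau$.

By \eqref{eq:approx}, for large $m$ all critical chords of $L_m$ lie in this neighborhood, and $|\delta w_m-\delta W[\zeta_{1,m\tau}]|<\varepsilon$ on it.
Join $\id$ linearly to $g$, follow the path $t\mapsto W[\zeta_{t,m\tau}]$, and then join its endpoint linearly to $w_m$.
All these maps are separating for $L_m$, and a reparametrization makes the concatenated path smooth.
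Replace $(L,Y)$ by $(L_m,Y_m)$.
\end{proof}

\subsection{Proof}

The last lemma is an isotopy extension theorem for the possibly singular set $P$.
It uses none of the general position properties above.

\begin{Lem}\label{lem:extend}
Given a path $f_t$ as in Lemma~\ref{lem:corrugate}, there are a compactly supported fiber-preserving diffeomorphism $\psi$ and a constant $C>0$ such that
\begin{equation}\label{eq:psi}
|\psi-w|\leq C|\partial L|\quad\text{on }TQ.
\end{equation}
\end{Lem}

\begin{proof}
We construct a compactly supported, time-dependent vertical vector field, written $\omega_t(x)\in T_{\pi(x)}Q$, such that
\begin{equation}\label{eq:omega}
|\omega_t(f_t(x))-\dot f_t(x)|\leq C'|\partial L(x)|
\end{equation}
for some constant $C'$.
Put $\hat P=[0,1]\times P$ and $\hat f(t,x)=(t,f_t(x))$.
The map $\hat f$ is injective on the compact set $\hat P$.

Fix $(t_0,x_0)\in\hat P$ and a local trivialization.
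Since $\partial f_{t_0}(x_0)$ is injective on $\ker\partial^2L(x_0)$, there is a matrix $A$ such that $\partial f_{t_0}(x_0)+A\,\partial^2L(x_0)$ is invertible.
Then
\[
\tilde f(t,x)=\big(t,f_t(x)+A\,\partial L(x)\big)
\]
is a local diffeomorphism at $(t_0,x_0)$.
Near $\hat f(t_0,x_0)$, define $\omega=\dot f\circ\tilde f^{-1}$.
We have $\omega\circ\hat f-\dot f=\omega\circ\hat f-\omega\circ\tilde f$, so \eqref{eq:omega} holds on an open neighborhood $U$ of $(t_0,x_0)$.
By injectivity and compactness, we can shrink the domain of $\omega$ so that its preimage under $\hat f$ meets $\hat P$ only inside $U$.

Cover $\hat f(\hat P)$ by finitely many such domains.
Combine the local fields using compactly supported cutoff functions that sum to $1$ near $\hat f(\hat P)$.
The result satisfies \eqref{eq:omega} near $\hat P$.
The left side of \eqref{eq:omega} has compact support, and $\partial L\neq 0$ off $P$.
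So \eqref{eq:omega} holds everywhere after increasing $C'$.

Let $\psi_t$ be the flow of $\omega_t$, with $\psi_0=\id=f_0$.
Gr\"onwall's inequality, applied to $\psi_t(x)-f_t(x)$ in the vector space $T_{\pi(x)}Q$, gives \eqref{eq:psi} for $\psi=\psi_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:generic}--\ref{lem:extend}, we may assume that there is a diffeomorphism $\psi$ as in Lemma~\ref{lem:extend}.
For a constant $K>0$, define
\[
Y'(x)=Y(x)+\hl\big(x,\psi(x)-w(x)\big)-K\,\vl\big(x,\partial L(x)\big).
\]
By \eqref{eq:psi}, $Y'=Y$ on $P$, which gives (i).
Next,
\[
dL(Y')\leq dL(Y)+C\,|dL|\,|\partial L|-K|\partial L|^2\leq dL(Y)+\frac{C^2}{4K}|dL|^2.
\]
By (L2), this gives (ii) when $K\geq C^2/(2c_0)$.

Finally, $T\pi\circ Y'=\psi$.
Since $\psi$ is fiber-preserving, the velocity map of $\psi_*Y'$ is $\psi\circ\psi^{-1}=\id$, so $\psi_*Y'$ is a second-order system.
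Outside a compact set it equals $S(x)-(\gamma+2K)\,\vl(x,x)$, where $\gamma$ is the damping constant of $Y$.
Thus (iii) holds with $\Psi=\psi$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For $n\geq 4$ and vector fields with finitely many zeros, Theorem~\ref{th:global} shows that simple homotopy type is the only constraint on the first-order dynamics carried by a globally asymptotically stable NAIM of a dissipative second-order system.
Theorem~\ref{th:almost-global} shows that this constraint disappears for almost global attraction, provided $\dim M\leq n$.

Symplectic topology offers a comparison.
A closed exact Lagrangian submanifold of $T^*Q$ also projects to $Q$ by a simple homotopy equivalence \cite{AK18}.
There the converse is false, since some exotic spheres admit no Lagrangian embedding in the cotangent bundle of the standard sphere \cite{Abo12}.
The second-order condition imposes no such additional restriction.

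Several questions remain.
Our construction uses $n\geq 4$ in Lemmas~\ref{lem:formal} and \ref{lem:corrugate}, and we make no claim in lower dimensions.
We also do not know whether a system that is not dissipative can globally stabilize a manifold, such as that of Example~\ref{ex:lens}, that is homotopy equivalent but not simple homotopy equivalent to $Q$.
Our argument needs the fiberwise critical set of $L$ to be compact.
Finally, the embedding $j$ is constructed rather than prescribed, and the feedback is oscillatory and far less explicit than Koditschek's.
It would be interesting to know whether exotic attractors also occur for a narrower class of forces, such as a force depending only on position together with linear friction.

\end{document}
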